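\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\LD}{\mathcal{L}_{\mathcal{D}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Exponential Weights and Nearly Critical Minimizers\\ of Strided Linear Convolutional Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
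Kohn, Mont\'ufar, Shahverdi and Trager proved that, in a linear convolutional network with strides larger than one, the non-zero critical points of the squared error loss are regular points of the parametrization for generic data. We show that this regularity can be exponentially weak. For two-layer networks and a family of target filters, we determine the exact asymptotic trade-off between the loss and the growth rate of the weights. A target with four non-zero entries already forces the product of the filter norms to grow at the largest possible rate, $(1.7916\ldots)^n$. With Gaussian inputs and noisy labels, every near-optimal parameter is then exponentially close to a critical point of the parametrization of linear corank. In contrast, for stride one and fixed depth, polynomial weights represent the whole function space. For two layers and stride $s$, the relative loss that polynomial weights can guarantee is $1-1/s$, even for realizable targets.
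\end{abstract}

\section{Introduction}

\emph{Linear convolutional networks (LCNs)} compose convolutions without activation functions. Their parametrization multiplies polynomials, so their training can be studied with algebraic tools. For stride one, minimizers of the squared error loss are often critical points of the parametrization~\cite{KMMT}. Kohn, Mont\'ufar, Shahverdi and Trager~\cite{KMST} discovered that larger strides remove this degeneracy: for generic data, every non-zero critical point of the loss is a regular point of the parametrization. Later work counted the complex critical points~\cite{Sha}, showed that gradient flow converges, generically to such a regular point~\cite{DRT,AKR}, and obtained related results for non-linear activations~\cite{SMK,RAS}.

These regularity statements are qualitative. To use them in finite time or finite precision, one would like to know that, with good probability over noisy data, minimizers keep an inverse polynomial distance from the critical points of the parametrization.

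In this paper, we show that no such strengthening holds. The obstruction is cancellation: to fit certain simple targets, the two layers of a strided network must be exponentially larger than their product. Our main result computes the best loss attainable at each exponential growth rate of the weights (Theorem~\ref{thm:tradeoff}). It implies that, with overwhelming probability for Gaussian data, all near-optimal parameters are exponentially close to highly degenerate ones (Theorem~\ref{thm:data}). We also prove that stride-one networks of fixed depth never need such weights (Theorem~\ref{thm:one}), and we find the loss level below which strided networks may need them (Theorem~\ref{thm:threshold}). Thus the comparison in~\cite{KMST} is reversed for the size of the weights. With stride one, roots can be exchanged between the layers. This produces critical points, but it also allows the layers to be balanced.

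The closest earlier result on the size of factors is Boyd's sharp inequality for \emph{exact} factorizations~\cite{Boyd}. It gives no lower bound for a network that may approximate its target, whereas our bounds tolerate an error independent of the dimension. The representation cost of stride-one LCNs was studied in~\cite{GLSS,DKS,JRG}; we are not aware of an earlier polynomial bound for all filter sizes. Our targets resemble the copy task for linear recurrent networks. Fran\c{c}ois, Orvieto and Bach~\cite{FOB} showed that approximating a delay $K$ by a filter of order $S$ has loss at least $1-S/(K+1)$; see also~\cite{BBCCZ}. Their construction places equally spaced poles along an arc, as we do in Lemma~\ref{lem:split}. Exponential parameters were shown to be necessary in real diagonal state space models by Ran-Milo et al.~\cite{RM}, through a different mechanism.

\medskip
Section~\ref{sec:main} states the results. Section~\ref{sec:rational} contains the main estimate on rational functions, and Section~\ref{sec:tradeoff} derives the trade-off. Section~\ref{sec:opt} treats critical points and random data, Section~\ref{sec:one} stride one, and Section~\ref{sec:real} realizable targets.

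\section{Main results}\label{sec:main}

An LCN with filter sizes $\bm k=(k_1,\dots,k_L)$, all larger than one, and strides $\bm s=(s_1,\dots,s_{L-1},1)$ has parameters $\theta=(w_1,\dots,w_L)$ with $w_l\in\RR^{k_l}$. Writing $w(y)=\sum_jw[j]y^j$, its end-to-end filter $\mu(\theta)\in\RR^k$ is the coefficient vector of $\prod_l w_l(y^{s_1\cdots s_{l-1}})$. The \emph{function space} $\M=\operatorname{im}\mu$ is closed and has dimension $\sum_lk_l-L+1$ \cite[Theorem~2.4]{KMST}. We use scalar outputs, so the squared error loss on data $\D\subseteq\RR^k\times\RR$ is
\[
\LD(\theta)=\sum_{(\mathtt x,\mathtt y)\in\D}(\mathtt y-\langle\mu(\theta),\mathtt x\rangle)^2 .
\]

\begin{fact}[{\cite[Theorem~2.12]{KMST}}]\label{fact}
Let $s_1,\dots,s_{L-1}>1$ and $|\D|\ge k$. For $\D$ outside a proper algebraic set, every critical point $\theta$ of $\LD$ with $\mu(\theta)\neq0$ is a regular point of $\mu$, and $\mu(\theta)$ is a smooth point in the relative interior of $\M$.
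\end{fact}

We measure the weights by the \emph{norm product} $W(\theta):=\prod_l\|w_l\|$, where $\|\cdot\|$ is the Euclidean norm. It is unaffected by rescalings of the layers that preserve $\mu(\theta)$.

Unless stated otherwise, we fix a stride $s\ge2$ and consider the architectures
\[
\bm k=(s(m+1),\,d+1),\quad \bm s=(s,1),\qquad n:=m+d\to\infty,\quad m/n\to\beta\in(0,1).
\]
Here $k=s(n+1)$. Grouping entries in blocks of $s$, we identify $w\in\RR^k$ with the vector polynomial $\sum_j(w[sj],\dots,w[sj+s-1])^\top z^j$. In the same way, $w_1$ becomes $a\in\RR^s[z]$ of degree at most $m$. The filter $w_2$ is a scalar polynomial $h$ of degree at most $d$, and
\[
\mu(\theta)=h\,a .
\]
Integrals are taken over the unit circle $\TT$ with its uniform probability measure, so $\|w\|^2=\int|w|^2$. We write $\|\cdot\|_\infty$ for the maximum on $\TT$. In degree $n$, we have $\|w\|\le\|w\|_\infty\le\sqrt{n+1}\,\|w\|$.

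Our targets consist of a short filter followed, much later, by a second one.

\begin{definition}
Let $V=(v_0,v_1)$ be a fixed $s\times2$ matrix of real polynomials of degree at most $r$. For large $n$, its \emph{echo} is the filter
\[
u_n:=z^{t}(v_0+z^Nv_1)\in\RR^k,\qquad t:=\lfloor\sqrt n\rfloor,\quad N:=n-2t .
\]
For $z\in\TT$, let $\lambda(z)$ be the smaller eigenvalue of $V(z)^*V(z)$.
\end{definition}

The best loss for an echo is the value of a linear program over densities on the circle.

\begin{definition}
The \emph{potential} of $\rho\in L^\infty(\TT)$ is the continuous function $U\rho(z):=\int\log|z-\zeta|\,\rho(\zeta)$, integrated over $\zeta$. Let $\osc$ denote maximum minus minimum on $\TT$. For $\gamma\in[0,\infty]$, set
\[
\A_\beta(\gamma):=\Big\{\rho:\ 0\le\rho\le1,\ \int\rho=\beta,\ \osc U\rho\le\gamma\Big\},\qquad
\Phi(\gamma):=\min_{\rho\in\A_\beta(\gamma)}\int\lambda\,(1-\rho).
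\]
\end{definition}

\begin{theorem}\label{thm:tradeoff}
For every $V$, the following hold.
\begin{enumerate}[a)]
\item For all $\gamma\in(0,\infty]$,
\[
\lim_{n\to\infty}\ \inf\big\{\|\mu(\theta)-u_n\|^2:\ W(\theta)\le e^{\gamma n}\big\}=\Phi(\gamma).
\]
\item The function $\Phi$ is continuous, convex and non-increasing, with $\Phi(0)=(1-\beta)\int\lambda$. There is a smallest $\gamma_*<\infty$ with $\Phi(\gamma_*)=\Phi(\infty)$.
\item We have $\gamma_*>0$ if and only if $\lambda$ is not constant. For $r\ge1$, this holds for almost all $V$.
\end{enumerate}
\end{theorem}

So for $0<\gamma<\gamma_*$, every parameter whose loss is within a certain constant of the optimum has $W(\theta)>e^{\gamma n}$. By the triangle inequality, this remains true for all targets in a ball around $u_n$ whose radius does not depend on $n$.

\begin{example}\label{ex:four}
Let $s=2$, $\beta=\frac12$, and let $V$ be $1+z$ times the identity matrix. Then $u_n$ has four entries equal to one, and all others are zero. We have $\lambda(e^{\mathrm i\phi})=2+2\cos\phi$, so $\Phi(0)=1$. The unique minimizer for $\gamma=\infty$ is the indicator function of the half circle $E=\{|\phi|\le\pi/2\}$, which gives $\Phi(\infty)=1-2/\pi\approx0.36$. Its potential is even, increases on $0\le\phi\le\pi$, and satisfies $U1_E(\pm1)=\mp G/\pi$, where $G=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ is Catalan's constant. Hence
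\[
e^{\gamma_*}=e^{2G/\pi}=1.7916\ldots
\]
No target can force a larger rate. Indeed, Boyd~\cite{Boyd} proved that $\|q\|_\infty\|h\|_\infty\le e^{2Gn/\pi}\|qh\|_\infty$ for complex polynomials with $\deg(qh)\le n$. By the Fej\'er--Riesz theorem we may take $|q|=|a|$ on $\TT$, so \emph{every} parameter satisfies
\[
W(\theta)\le\sqrt{n+1}\;e^{2Gn/\pi}\,\|\mu(\theta)\| .
\]
Thus the global minimizers for this target satisfy $W(\theta)^{1/n}\to e^{2G/\pi}$. Parameters with $W(\theta)=e^{o(n)}$ have loss at least $1-o(1)$, which is about $2.75$ times the optimum.
\end{example}

We next turn to random data, to which Fact~\ref{fact} applies almost surely.

\begin{theorem}\label{thm:data}
Let $0<\gamma<\gamma_*$ and $\sigma>0$. Draw independent samples $\mathtt x\sim\mathcal N(0,I_k)$ with labels $\mathtt y=\langle u_n,\mathtt x\rangle+\sigma\xi$, where $\xi\sim\mathcal N(0,1)$ is independent of $\mathtt x$. There are $C,c,\varepsilon>0$ such that, for large $n$ and $|\D|\ge Ck$, the following holds with probability at least $1-2e^{-k}$. Every $\theta$ with $\LD(\theta)\le(1+\varepsilon)\min\LD$ satisfies:
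\begin{enumerate}[a)]
\item $W(\theta)\ge e^{\gamma n}$.
\item There is a critical point $\theta'=(w_1',w_2')$ of $\mu$ such that $\|w_l'-w_l\|\le e^{-cn}\|w_l\|$ for $l=1,2$, and $\operatorname{rank}d_{\theta'}\mu\le\dim\M-cn$.
\item Among the $\dim\M$ largest singular values of $d_\theta\mu$, at least $cn$ are at most $e^{-cn}$ times the largest one.
\end{enumerate}
\end{theorem}

\begin{remark}
Along the gradient flow of $\LD$, the Cauchy--Schwarz inequality gives $\|\theta(T)-\theta(0)\|^2\le T\LD(\theta(0))$. Also $2W(\theta)\le\|\theta\|^2$. Hence, from any initialization with subexponential norm and loss, the flow needs time at least $e^{(\gamma-o(1))n}$ to come within a factor $1+\varepsilon$ of the minimum.

Part b) concerns distance in parameter space. We do not claim that $\mu(\theta)$ is close to the singular locus of $\M$. We also leave open what happens when the labels are pure noise.
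\end{remark}

Exponential weights are caused by the stride, as the next result shows.

\begin{theorem}\label{thm:one}
There is an absolute constant $C$ with the following property. For every architecture with $L$ layers and $\bm s=\bm1$, every $w\in\M$ equals $\mu(\theta)$ for some $\theta$ with $W(\theta)\le k^{CL}\|w\|$.
\end{theorem}

Finally, we determine how much of a target a strided network is guaranteed to fit with moderate weights.

\begin{theorem}\label{thm:threshold}
Let $s\ge2$.
\begin{enumerate}[a)]
\item If $m$ or $d$ is even, then for every unit vector $u\in\RR^k$ there is a $\theta$ with $\|\mu(\theta)-u\|^2\le1-1/s$ and $W(\theta)\le k^{2C}$, where $C$ is the constant of Theorem~\ref{thm:one}.
\item Let $\eta>0$, and let $\beta$ be small enough in terms of $s$ and $\eta$. There are $c>0$ and unit vectors $u_n\in\M$ such that, for large $n$,
\[
\|\mu(\theta)-u_n\|^2\le1-1/s-\eta\quad\Longrightarrow\quad W(\theta)\ge e^{cn}.
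\]
\end{enumerate}
\end{theorem}

Part b) extends to every stride sequence other than $\bm1$; see Remark~\ref{rem:deep}.

\begin{table}[ht]
\centering
\begin{tabular}{cl}
\toprule
\textbf{Notation}&\textbf{Description}\\
\midrule
$a$, $h$&first and second layer, of degrees at most $m$ and $d$\\
$n$, $\beta$&$m+d$, and the limit of $m/n$\\
$W(\theta)$&product of the norms of the filters\\
$U\rho$&logarithmic potential of $\rho$\\
$\A_\beta(\gamma)$&densities $0\le\rho\le1$ of mass $\beta$ with $\osc U\rho\le\gamma$\\
$\Phi(\gamma)$&limiting loss for an echo when $W(\theta)\le e^{\gamma n}$\\
\bottomrule
\end{tabular}
\caption{Main notation.}
\end{table}

\section{Rational functions and their potentials}\label{sec:rational}

The direction of $\mu(\theta)(z)\in\CC^s$ depends only on the first layer. In this section, we show that this direction can rotate faster than average on an arc only if $|a|$ varies exponentially along the circle.

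Primes denote derivatives with respect to the angle on $\TT$. For a vector $b$ and $\tau>0$, we put
\[
R:=\frac{bb^*}{|b|^2+\tau^2},
\]
with rows and columns indexed from $0$. Then $\tr R<1$, and $2|R_{ij}|<1$ for $i\ne j$. Minimizing over $g\in\CC$ shows that every vector $v$ satisfies
\begin{equation}\label{eq:ridge}
|v-gb|^2+\tau^2|g|^2\ \ge\ |v|^2-v^*Rv .
\end{equation}

The first lemma is a form of the Bernstein inequality for rational functions~\cite{LMR,BE}. We include a proof by the classical zero-counting method of M.~Riesz.

\begin{lemma}\label{lem:bernstein}
Let $b$ be a vector of Laurent polynomials whose exponents lie in an interval of length $m\ge1$. There is a continuous function $\nu>0$ on $\TT$ such that
\[
\int\nu=m,\qquad U\nu=\tfrac12\log(|b|^2+\tau^2)+\mathrm{const},\qquad 2|R_{ij}'|\le\nu\quad(i\neq j).
\]
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem, $|b|^2+\tau^2=|q|^2$ on $\TT$, where $q$ is a constant multiple of $\prod_{l=1}^m(z-\zeta_l)$ and $|\zeta_l|<1$. Some $\zeta_l$ may be zero. Let
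\[
\nu(z):=\sum_{l=1}^m\frac{1-|\zeta_l|^2}{|z-\zeta_l|^2}.
\]
The $l$-th summand is a Poisson kernel. It has mass one and potential $\log|z-\zeta_l|$ on $\TT$, which gives the first two claims. Moreover, $z^{-m}q^2/|q|^2$ is a Blaschke product $e^{\mathrm i\psi}$ with $\psi'=\nu$.

Fix $\xi\in\TT$ and let $f:=2\re(\xi R_{ij})$, so that $|f|<1$. For real $\alpha$, the function $|q|^2(f-\cos(\psi+\alpha))$ is a trigonometric polynomial of degree at most $m$. It alternates in sign at the $2m$ points where $\psi+\alpha\in\pi\mathbb Z$. Hence it has exactly one zero between any two consecutive such points.

Given $z_0\in\TT$, choose $\alpha$ so that $\cos(\psi+\alpha)$ equals $f$ at $z_0$ and is increasing there. Then $f-\cos(\psi+\alpha)$ passes from positive to negative values at $z_0$. Therefore $f'(z_0)\le\psi'(z_0)=\nu(z_0)$. Maximizing over $\xi$ completes the proof.
\end{proof}

We will use two standard properties of $U$. It maps bounded weak$^*$ convergent sequences in $L^\infty$ to uniformly convergent ones, so $\A_\beta(\gamma)$ is weak$^*$ compact. It multiplies the $j$-th Fourier coefficient by $-1/(2|j|)$ for $j\ne0$ and annihilates constants, so $\A_\beta(0)$ contains only the constant $\beta$.

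The next lemma caps a density at one without increasing the oscillation of its potential. It is an instance of partial balayage~\cite{GS}.

\begin{lemma}\label{lem:balayage}
Let $\nu\ge0$ be continuous with $\int\nu=\beta<1$. Then there is a $\rho\in\A_\beta(\osc U\nu)$ with $\rho\ge\min(\nu,1)$.
\end{lemma}

\begin{proof}
We start with a maximum principle. Let $g\in L^\infty$ have mean zero, and let $O=\{z\in\TT:Ug(z)>\alpha\}$ for some real $\alpha$.
\begin{equation}\label{eq:mp}
\text{If $O\ne\TT$ and $g\ge0$ almost everywhere on $O$, then $O=\emptyset$.}
\end{equation}
Indeed, the integral $Ug$ is continuous on the Riemann sphere, harmonic off $\TT$, and subharmonic near each point of $O$. If $O\neq\emptyset$, then $Ug$ attains its maximum at a point of $O$. It is then constant near that point, and hence on the closed disc. This forces $O=\TT$.

Now let $\rho$ maximize $\int(\rho-\nu)\,U(\rho-\nu)$ on the non-empty, convex, weak$^*$ compact set defined by $\min(\nu,1)\le\rho\le1$ and $\int\rho=\beta$. Put $F:=U(\rho-\nu)$. By first-order optimality, $\rho$ also maximizes the linear functional $\int F\rho$ on this set, with $F$ held fixed. Let $\alpha$ be the essential supremum of $F$ on $\{\rho<1\}$. Almost everywhere,
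\[
\rho=1\ \text{ on }\{F>\alpha\},\qquad \rho=\min(\nu,1)\ \text{ on }\{F<\alpha\}.
\]
The second equality holds because otherwise we could move mass to points where $F$ is larger.

The set $\{F<\alpha\}$ is not all of $\TT$, and $\nu-\rho\ge0$ on it. By \eqref{eq:mp} it is empty, so $U\rho\ge\min U\nu+\alpha$. Next, on the set $\{U\rho>\max U\nu+\alpha\}$ we have $F>\alpha$, and thus $\rho-\beta>0$. This set is not all of $\TT$, since $\rho-\beta$ has mean zero. By \eqref{eq:mp} applied to $g=\rho-\beta$, it is empty as well. Hence $\osc U\rho\le\osc U\nu$.
\end{proof}

Combining the two lemmas gives the estimate behind all our lower bounds.

\begin{proposition}\label{prop:key}
Consider a sequence of data $(b,m,\tau)$ as in Lemma~\ref{lem:bernstein}, with a fixed number of components, and integers $N\to\infty$. Assume that
\[
\frac mN\to\beta\in(0,1),\qquad \limsup\frac1N\log\Big(1+\frac{\|b\|_\infty}{\tau}\Big)\le\gamma\in[0,\infty].
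\]
Then, along a subsequence, the functions $z^{(j-i)N}R_{ij}$ with $i\ne j$ have weak$^*$ limits $c_{ij}\in L^\infty$. Moreover, there is a $\rho\in\A_\beta(\gamma)$ such that $2|c_{ij}|\le\rho$ almost everywhere for all $i\neq j$.
\end{proposition}

\begin{proof}
Let $\nu$ be given by Lemma~\ref{lem:bernstein}. Pass to a subsequence along which the limits $c_{ij}$ exist and $\nu/N$ converges weakly to a measure $\bar\nu$ of mass $\beta$. For smooth $K\ge0$, integration by parts yields
\[
2\,\Big|\int K\,z^{(j-i)N}R_{ij}\Big|\le\frac1N\int|K'|+\frac1N\int K\nu .
\]
Apply this to the translates of a Fej\'er kernel $K$ and pass to the limit. Together with $2|c_{ij}|\le1$, we obtain $2|K*c_{ij}|\le\min(K*\bar\nu,1)$ pointwise.

The potential $U(K*\bar\nu)$ is the uniform limit of $(K*U\nu)/N$, and $\osc U\nu\le\log(1+\|b\|_\infty/\tau)$. So its oscillation is at most $\gamma$. Lemma~\ref{lem:balayage} now provides $\rho_K\in\A_\beta(\gamma)$ with $2|K*c_{ij}|\le\rho_K$. As the order of $K$ grows, $K*c_{ij}\to c_{ij}$ in $L^1$. Any weak$^*$ limit point $\rho$ of the $\rho_K$ has the required property.
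\end{proof}

\section{The trade-off between loss and weights}\label{sec:tradeoff}

To match Proposition~\ref{prop:key} by a construction, we distribute the roots of $1-\kappa z^N$ between the two layers. Call a subset of $\TT$ \emph{symmetric} if it is invariant under conjugation. Call a function $f$ symmetric if $f(\bar z)=\overline{f(z)}$.

Fix $\kappa\in(0,\frac12]$ and a symmetric finite union of arcs $E$ of measure $0<|E|<1$. Along a sequence $N\to\infty$, let $S$ be a symmetric set of $N$-th roots of unity. We assume that, outside an $o(1)$-neighborhood of $\partial E$, it consists of exactly the $N$-th roots of unity in $E$. Define the real polynomials
\[
p:=\prod_{\omega\in S}(1-\kappa^{1/N}\bar\omega z),\qquad p^\#:=\prod_{\omega\in S}(z-\kappa^{1/N}\omega).
\]
Define $\tilde p$ and $\tilde p^\#$ in the same way from the remaining $N$-th roots of unity. The Blaschke products $B:=p^\#/p$ and $\tilde B:=\tilde p^\#/\tilde p$ have modulus one on $\TT$.

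\begin{lemma}\label{lem:split}
\begin{enumerate}[a)]
\item We have $p\tilde p=1-\kappa z^N$, and $|B\tilde B-z^N|\le4\kappa$ on $\TT$.
\item Every subsequence has a further subsequence, and a symmetric measurable function $\chi$ of modulus one, such that
\[
B\chi=z^N+O(\kappa)+o(1)\ \text{ on }E,\qquad \tilde B\chi=z^N+O(\kappa)+o(1)\ \text{ on }\TT\setminus E .
\]
Here $O(\kappa)$ has modulus at most $4\kappa$, and $o(1)$ tends to zero boundedly and almost everywhere.
\item We have $\|p\|_\infty\|\tilde p\|_\infty\le\exp\big(N\osc U1_E+o(N)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part a) follows by multiplying over all roots of unity, which gives $B\tilde B=(z^N-\kappa)/(1-\kappa z^N)$.

For b), note that
\[
|B'(z)|=\sum_{\omega\in S}\frac{1-\kappa^{2/N}}{|z-\kappa^{1/N}\omega|^2}.
\]
Since $1-\kappa^{2/N}=O(1/N)$, this stays bounded on compact subsets of $\TT\setminus\overline E$. Likewise, $\tilde B'$ stays bounded on compact subsets of the interior of $E$. By the Arzel\`a--Ascoli theorem, along a subsequence $B$ converges on $\TT\setminus\overline E$ and $\tilde B$ converges on the interior of $E$. Let $\chi$ be given by these two limits, and apply a).

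For c), we claim that $N^{-1}\log|p|\to U1_E$ uniformly on $\TT$. If the logarithms are truncated from below at $\log\delta$, this is the convergence of Riemann sums of a continuous kernel. For the $l$-th nearest root of unity $\omega$ to $z$, we have $|z-\kappa^{1/N}\omega|\ge c\,l/N$, with $c>0$ depending only on $\kappa$. Hence the truncation changes both sides by $O(\delta\log(1/\delta))+o(1)$, uniformly in $z$. This proves the claim. Since $|\tilde p|\le2/|p|$, part c) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff} b)--c)]
The function $\Phi$ is non-increasing. It is convex because $\rho\mapsto\osc U\rho$ is convex, and it is continuous from the right by weak$^*$ compactness. Hence it is continuous. We have $\A_\beta(0)=\{\beta\}$, and $\A_\beta(\gamma)=\A_\beta(\infty)$ for large finite $\gamma$. This proves b).

If $\lambda$ is constant, so is $\Phi$. Otherwise, the density $\beta+\varepsilon(\lambda-\int\lambda)$ with small $\varepsilon>0$ shows that $\Phi(\infty)<\Phi(0)$. Finally, write $V=\sum_{j=0}^rV_jz^j$ with $r\ge1$. If $\lambda$ is constant, then the Laurent polynomial $\det(V^*V-\lambda I)$ vanishes. Its coefficient of $z^{2r}$ is $\det(V_0^\top V_r)$, which is non-zero for almost all $V$.
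\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff} a)]
We start with the lower bound. Consider parameters with $W(\theta)\le e^{\gamma n}$, along a subsequence on which the loss converges. We may assume that $\|a\|=1$. With $H:=V^*V$, set
\[
b:=\operatorname{adj}(H)\,V^*a,\qquad \tau:=\frac1{n(1+\|h\|_\infty)} .
\]
The vector $b$ has two components, and its exponents lie in $[-2r,m+r]$. Since $N/n\to1$, Proposition~\ref{prop:key} applies with our $\beta$ and $\gamma$.

At a point where $\lambda>0$, the matrix $z^{-t}\sqrt\lambda\,H^{-1}V^*$ has operator norm one. It maps $u_n$ to $v:=\sqrt\lambda\,(1,z^N)^\top$, and it maps $ha$ to $gb$, where $g:=z^{-t}h\sqrt\lambda/\det H$. We have
\[
|v|^2=2\lambda,\qquad v^*Rv=\lambda\big(\tr R+2\re(z^NR_{01})\big).
\]
Therefore \eqref{eq:ridge} gives
\[
|u_n-ha|^2\ \ge\ \lambda\big(1-2\re(z^NR_{01})\big)-\min(\tau^2|g|^2,\,2\lambda).
\]
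We may insert the minimum because the first term on the right is at most $2\lambda$. Now $\tau|g|\to0$ pointwise on $\{\lambda>0\}$. Integrating over this set, and using dominated convergence and Proposition~\ref{prop:key}, we find
\[
\lim\|u_n-ha\|^2\ \ge\ \int\lambda\,(1-2\re c_{01})\ \ge\ \int\lambda\,(1-\rho)\ \ge\ \Phi(\gamma).
\]

For the upper bound, part b) allows us to assume that $\gamma<\infty$. Fix $\varepsilon>0$. There is a symmetric finite union of arcs $E$ with
\begin{equation}\label{eq:E}
|E|=\beta,\qquad\osc U1_E<\gamma,\qquad\int_{\TT\setminus E}\lambda\le\Phi(\gamma)+\varepsilon .
\end{equation}
To find it, take a minimizer $\rho$. We may assume that $\rho$ is symmetric, because $\lambda$ is. Mix it with a small amount of the constant $\beta$, so that $\osc U\rho<\gamma$. On each arc of a symmetric partition of $\TT$, replace it by the indicator function of the concentric subarc of the same mass. These functions converge weak$^*$ as the partition becomes fine, which yields \eqref{eq:E}.

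Since $m-t=\beta N+o(N)$, we can choose the sets $S$ in Lemma~\ref{lem:split} with $|S|\in\{m-t-1,\,m-t\}$. Then $p,p^\#$ have degree at most $m-t$, and $\tilde p,\tilde p^\#$ have degree at most $d-t+1$. Starting from any subsequence, pass to a further one as in Lemma~\ref{lem:split}~b).

Let $y(z)$ be a measurable symmetric choice of unit eigenvector of $VV^*$ for its largest eigenvalue. Define bounded symmetric functions by
\[
(A_0,A_1,\alpha_0,\alpha_1):=\begin{cases}(v_0,\ \chi v_1,\ 1,\ 0)&\text{on }E,\\ (y,\ 0,\ y^*v_0,\ \chi\,y^*v_1)&\text{on }\TT\setminus E.\end{cases}
\]
By Lemma~\ref{lem:split} b), up to an error $O(\kappa)+o(1)$ whose implied constant depends only on $V$,
\begin{equation}\label{eq:product}
(1-\kappa z^N)(\alpha_0+\tilde B\alpha_1)(A_0+BA_1)=\begin{cases}v_0+z^Nv_1&\text{on }E,\\ yy^*(v_0+z^Nv_1)&\text{on }\TT\setminus E.\end{cases}
\end{equation}
By the Riemann--Lebesgue lemma, the squared $L^2$-distance from the right-hand side to $z^{-t}u_n$ tends to
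\[
\int_{\TT\setminus E}\|(I-yy^*)V\|_F^2=\int_{\TT\setminus E}\lambda .
\]

We now replace $A_0,A_1,\alpha_0,\alpha_1$ by their Fej\'er means of a fixed large order. These are Laurent polynomials with real coefficients, and they obey the same uniform bounds. Since $|B|=|\tilde B|=1$, we can choose the order so that the left-hand side of \eqref{eq:product} changes by at most $\varepsilon$ in $L^2$, for all $n$. With these replacements, set
\[
a:=z^{\lfloor t/2\rfloor}(pA_0+p^\#A_1),\qquad h:=z^{\lceil t/2\rceil}(\tilde p\,\alpha_0+\tilde p^\#\alpha_1).
\]
As $t\to\infty$, these are eventually real polynomials of degrees at most $m$ and $d$. The function $z^{-t}ha$ is the left-hand side of \eqref{eq:product}. Hence
\[
\limsup\|ha-u_n\|\le\sqrt{\Phi(\gamma)+\varepsilon}+\varepsilon+O(\kappa).
\]
Furthermore, $W(\theta)=O(\|p\|_\infty\|\tilde p\|_\infty)$, which is at most $e^{\gamma n}$ for large $n$ by Lemma~\ref{lem:split}~c) and \eqref{eq:E}. Since $\varepsilon$, $\kappa$ and the initial subsequence were arbitrary, the upper bound follows.
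\end{proof}

\section{Critical points and optimization}\label{sec:opt}

We show that exponential cancellation forces the two layers to have many approximate common roots. Here and in Section~\ref{sec:one}, we use two elementary inequalities. For $z\in\TT$, $|\zeta|\le1$, $\delta>0$, and a polynomial $q$ of degree at most $n$,
\begin{equation}\label{eq:dilate}
|z-\zeta|\le|(1+\delta)z-\zeta|,\qquad |q((1+\delta)z)|\le(1+\delta)^n\|q\|_\infty .
\end{equation}
The second is the maximum principle for $q(z)/z^n$ outside the unit disc.

\begin{proposition}\label{prop:common}
For every $\gamma>0$ there is a $c>0$ such that the following holds for large $n$. If $\|a\|=\|h\|=1$ and $\|ha\|\le e^{-\gamma n}$, then there are real parameters $(a',h')$ with $\|a'-a\|,\|h'-h\|\le e^{-cn}$ such that $h'$ and all components of $a'$ share a real factor of degree at least $cn$.
\end{proposition}

\begin{proof}
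By the Fej\'er--Riesz theorem, there are polynomials $q_1,q_2$ of degrees at most $m,d$, with all roots in the closed unit disc, such that $|q_1|=|a|$ and $|q_2|=|h|$ on $\TT$. Let $\delta:=\min(\gamma/8,1/2)$, and consider the circle of radius $1+\delta$. Each $|q_l|$ has maximum at least one on it, while by \eqref{eq:dilate}
\[
|q_1q_2|\le(1+\delta)^n\sqrt{n+1}\,e^{-\gamma n}<1
\]
on the whole circle. So $|q_1|-|q_2|$ changes sign, and $|q_1|=|q_2|$ at some point $(1+\delta)z_0$ with $z_0\in\TT$.

If $z\in\TT$ and $|z-z_0|\le\delta^2/2$, then every root $\zeta$ satisfies
\[
|z-\zeta|\le|(1+\delta)z_0-\zeta|+\delta^2\le(1+\delta)\,|(1+\delta)z_0-\zeta| .
\]
For such $z$ and large $n$, it follows that
\[
|a(z)|,\ |h(z)|\ \le\ (1+\delta)^{3n/2}(n+1)^{1/4}e^{-\gamma n/2}\ \le\ e^{-\gamma n/4}.
\]

These points $z$ form an arc. It contains a subarc whose length and distance from the real axis are bounded below in terms of $\gamma$. Take $j$ equally spaced nodes spanning that subarc, together with their conjugates. For the $i$-th node, the product of its distances to the other $2j-1$ nodes is at least
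\[
c_1^{\,j}\,\frac{(i-1)!\,(j-i)!}{j^{\,j-1}}\ \ge\ c_2^{\,j},
\]
where $c_1,c_2>0$ depend only on $\gamma$. Hence the Lagrange basis polynomials are bounded on $\TT$ by $C_1^j$, with $C_1$ depending only on $\gamma$.

The interpolants of $a$ and $h$ at the $2j$ nodes are therefore real, of degree less than $2j$, and of norm at most $2jC_1^je^{-\gamma n/4}$. Put $j=\lceil cn\rceil$, with $c$ so small that this bound is at most $e^{-cn}$ and $2j\le\min(m,d)$. Subtracting the interpolants from $a$ and $h$ gives $a'$ and $h'$, which vanish at all nodes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Collect the vectors $(\mathtt x,\xi)$ as the rows of a standard Gaussian matrix with $k+1$ columns. With probability at least $1-2e^{-k}$, all its singular values are within $\sqrt{k+1}+\sqrt{2k}$ of $\sqrt{|\D|}$ \cite[Theorem~II.13]{DS}. If $C$ is large in terms of $\varepsilon$, then on this event all $\theta$ satisfy
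\[
1-\varepsilon\ \le\ \frac{\LD(\theta)}{|\D|\,\big(\|\mu(\theta)-u_n\|^2+\sigma^2\big)}\ \le\ 1+\varepsilon .
\]
The norms $\|u_n\|$ are bounded. So $\LD(\theta)\le(1+\varepsilon)\min\LD$ implies
\[
\|\mu(\theta)-u_n\|^2\le\Phi(\infty)+O(\varepsilon)+o(1)
\]
by Theorem~\ref{thm:tradeoff}. For small $\varepsilon$, this stays below $\Phi(\gamma)$ by a constant. Part a) follows from the same theorem.

Since $\|\mu(\theta)\|$ is bounded, Proposition~\ref{prop:common} applies to $a/\|a\|$ and $h/\|h\|$ with $\gamma/2$ in place of $\gamma$. Scaling back gives $\theta'=(a',h')$ at the distance claimed in b), with a common factor $g$ of degree at least $cn$. The differential is
\[
d_{\theta'}\mu(\dot a,\dot h)=h'\dot a+\dot h\,a'.
\]
It annihilates $(\dot g\,a'/g,\,-\dot g\,h'/g)$ for every real polynomial $\dot g$ of degree at most $\deg g$. The parameter space has dimension $\dim\M+1$, so the rank is at most $\dim\M-\deg g$. This proves b).

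Finally, in operator norm,
\[
\|d_\theta\mu-d_{\theta'}\mu\|\le\sqrt{n+1}\,e^{-cn}(\|a\|+\|h\|),\qquad \|d_\theta\mu\|\ge\max(\|a\|,\|h\|).
\]
Weyl's inequality for singular values gives c), after decreasing $c$.
\end{proof}

\section{Stride-one architectures}\label{sec:one}

With stride one, we may choose which roots go to which layer. We choose them so that each factor is comparable to a power of the product. This is in the spirit of Yulmukhametov's splitting of entire functions~\cite{Yul}. For polynomials, the following exchange argument suffices.

\begin{lemma}\label{lem:charges}
Let $\zeta_1,\dots,\zeta_p$ be points of the closed unit disc with pairwise distances at least $\Delta\in(0,1]$. Let $\delta:=\Delta/(2p)$ and $0\le l\le p$. There is a set $I$ of $l$ indices such that
\[
\Big|\sum_{i\in I}\log|z-\zeta_i|-\frac lp\sum_{i=1}^p\log|z-\zeta_i|\Big|\le\log\frac1\delta+3
\]
whenever $|z-\zeta_i|\ge\delta$ for all $i$.
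\end{lemma}

\begin{proof}
We may assume that $\alpha:=l/p\in(0,1)$. For a set $I$ of size $l$, put $\sigma_i:=1_I(i)-\alpha$ and
\[
F(z):=\sum_i\sigma_i\log|z-\zeta_i|,\qquad F_i:=\sum_{j\ne i}\sigma_j\log|\zeta_i-\zeta_j| .
\]
Choose $I$ to maximize $\sum_i\sigma_iF_i$. Exchanging $i\in I$ with $j\notin I$ changes this sum by $2(F_j-F_i-\log|\zeta_i-\zeta_j|)$. Hence $F_j\le F_i+\log2$ for all such $i,j$.

On the circle $|z-\zeta_i|=\delta$, we have $|F-\sigma_i\log\delta-F_i|\le1$, because each other term differs from its value at $\zeta_i$ by at most $2\delta/\Delta=1/p$. As $\sum_i\sigma_i=0$, the function $F$ is harmonic at infinity, with $F(\infty)=0$. It is subharmonic away from the $\zeta_j$ with $j\notin I$, and superharmonic away from the $\zeta_i$ with $i\in I$. Outside all the discs of radius $\delta$, the maximum principle thus gives
\[
\min_{i\in I}F_i-(1-\alpha)\log\frac1\delta-1\ \le\ F\ \le\ \max_{j\notin I}F_j+\alpha\log\frac1\delta+1 .
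\]
This interval contains $0$ and has length at most $\log(1/\delta)+3$.
\end{proof}

We regard filters as binary forms $P$, so that a drop in degree counts as a real root at infinity. Norms refer to $P(1,z)$ on $\TT$.

\begin{lemma}\label{lem:balanced}
Let $P$ be a real binary form of even degree $n\ge2$, and let $0\le l\le n$ be even. There is a real factorization $P=P_1P_2$ with $\deg P_1=l$ and $\|P_1\|_\infty\|P_2\|_\infty\le n^{C_0}\|P\|_\infty$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
On $\TT$, the modulus of each linear factor of $P$ is a constant multiple of $|z-\zeta|$ for some $|\zeta|\le1$. This gives a list of $n_1$ real points and $n_2$ conjugate pairs, with $n_1+2n_2=n$. Let $Q$ be the monic polynomial with these roots. For a sublist $I$, let $Q_I$ be the corresponding factor. Put $\alpha:=l/n$, and let $\Gamma$ be the circle of radius $1+1/n$.

It suffices to find a sublist $I$ of length $l$, consisting of real points and whole pairs, such that
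\begin{equation}\label{eq:balanced}
\big|\log|Q_I|-\alpha\log|Q|\big|=O(\log n)\quad\text{on }\Gamma .
\end{equation}
Indeed, by \eqref{eq:dilate} this implies $\|Q_I\|_\infty\le n^{O(1)}\|Q\|_\infty^\alpha$ and $\|Q/Q_I\|_\infty\le n^{O(1)}\|Q\|_\infty^{1-\alpha}$.

Set $l_2:=\lfloor\alpha n_2\rfloor$ and $l_1:=l-2l_2$. Then $0\le l_1-\alpha n_1<2$. Both $l_1$ and $n_1$ are even, so $l_1\le n_1$. Keep the real points and one point from each pair. Move them one at a time, each by at most $n^{-2}$ within the disc, so that their pairwise distances become at least $n^{-3}/2$. This is possible because each point has $n$ candidate positions on a segment with spacing $n^{-3}$, and each earlier point excludes at most one of them. On $\Gamma$, the moves change the sums of logarithms by $O(1)$.

Apply Lemma~\ref{lem:charges} to the $n_1$ points coming from real roots, selecting $l_1$ of them. Apply it also to the $n_2$ points coming from pairs, selecting $l_2$, and evaluate that estimate at both $z$ and $\bar z$. Finally, replace the ratios $l_1/n_1$ and $l_2/n_2$ by $\alpha$, ignoring an empty group. This costs $O(\log n)$, since $|l_i-\alpha n_i|<2$ and each logarithm is $O(\log n)$ on $\Gamma$. We obtain \eqref{eq:balanced}.
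\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $P\neq0$ be the form of $w\in\M$. It has a real linear factor for each layer of odd degree $k_l-1$. We first split off these factors. By \eqref{eq:dilate} with $\delta=1/k$, removing a linear factor $\ell$ from a form $Q$ of degree less than $k$ satisfies
\[
\|\ell\|_\infty\|Q/\ell\|_\infty\le2ek\,\|Q\|_\infty .
\]
What remains has even degree. Using Lemma~\ref{lem:balanced} at most $L-1$ times, we split it into real factors of degrees $2\lfloor(k_l-1)/2\rfloor$. Then we attach one linear factor to each layer of odd degree. The resulting parameters satisfy
\[
W(\theta)\le(2ek)^L\,k^{C_0L}\,\|P\|_\infty\le k^{CL}\|w\| . \qedhere
\]
\end{proof}

\section{Realizable targets}\label{sec:real}

A network with moderate weights can always fit one of the $s$ components of a target. To show that it may be unable to do better, we give the components different delays on a narrow arc.

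\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For a), choose a component $u^{(j)}$ of the vector polynomial $u$ with $\|u^{(j)}\|^2\ge1/s$. Since $m$ or $d$ is even, every real binary form of degree $m+d$ has a real factorization with degrees $m$ and $d$. So Theorem~\ref{thm:one} gives $u^{(j)}=ha_j$ with $\|h\|\|a_j\|\le k^{2C}$. Setting the other components of $a$ to zero leaves a loss of at most $1-1/s$.

For b), we may assume that $\eta<1-1/s$. Let $N:=\lfloor d/s\rfloor$, so that $m/N\to\beta':=s\beta/(1-\beta)$. We take $\beta$ so small that $\beta'\le\eta/s$. Let $E$ be the arc of measure $\beta'/s$ centered at $1$, and let $S$ be the set of $N$-th roots of unity in $E$. Fix a small $\kappa$ and a real polynomial $f$ with $\|f\|=1$ and $\int_{\TT\setminus E}|f|^2\le\kappa$. A normalized high power of $1+z$ will do.

In the notation of Lemma~\ref{lem:split}, consider the parameters
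\[
a^\circ:=s^{-1/2}\big(p^{\,s-1-j}(p^\#)^j\big)_{j=0}^{s-1},\qquad h^\circ:=f\,\tilde p^{\,s-1}.
\]
For large $n$, their degrees are at most $m$ and $d$. Their product is
\[
h^\circ a^\circ=(1-\kappa z^N)^{s-1}\,v,\qquad v:=s^{-1/2}f\cdot(1,B,\dots,B^{s-1})^\top .
\]
Let $u_n:=h^\circ a^\circ/\|h^\circ a^\circ\|\in\M$. Since $\|v\|=1$, we have $\|u_n-v\|=O(\kappa)$. In this proof, implied constants depend only on $s$.

Suppose that no $c>0$ works for these targets. Then, along a subsequence, there are parameters with
\[
\|a\|=1,\qquad W(\theta)\le e^{o(n)},\qquad \|ha-u_n\|^2\le1-1/s-\eta .
\]
Apply Proposition~\ref{prop:key} with $b=a$, $\tau=1/(n(1+\|h\|_\infty))$, $\gamma=0$, and $\beta'$ in place of $\beta$. As $\A_{\beta'}(0)=\{\beta'\}$, we get $2|c_{ij}|\le\beta'$. Pass to a further subsequence as in Lemma~\ref{lem:split} b). On $E$, we then have
\[
v^*Rv=\frac{|f|^2}s\Big(\tr R+\sum_{i\ne j}\bar\chi^{\,j-i}z^{(j-i)N}R_{ij}+O(\kappa)+o(1)\Big),
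\]
while $v^*Rv\le|f|^2$ on $\TT\setminus E$. Consequently,
\[
\limsup\int v^*Rv\ \le\ \frac1s+\frac{(s-1)\beta'}2+O(\kappa)\ \le\ \frac1s+\frac\eta2+O(\kappa).
\]
By \eqref{eq:ridge} with $g=h$, we have $\|v-ha\|^2\ge1-\int v^*Rv-n^{-2}$. Hence
\[
\liminf\|u_n-ha\|^2\ge1-\frac1s-\frac\eta2-O(\kappa).
\]
This is a contradiction if $\kappa$ was chosen small enough in terms of $s$ and $\eta$.
\end{proof}

\begin{remark}\label{rem:deep}
Fix any stride sequence $\bm s\neq\bm1$, and let $l$ be its first layer with $s:=s_l>1$. Give layers $l$ and $l+1$ the filter sizes $s(m+1)$ and $d+1$, and give all other layers size two. The function space contains the targets above, padded with zeros. Each of its elements has the form $ha$, where $a$ is the product of the first $l$ layers and has degree at most $m+O(1)$. Moreover, $\|a\|_\infty\|h\|_\infty=O(n)\,W(\theta)$. The proof of Theorem~\ref{thm:threshold} b) uses nothing else about $a$ and $h$, so its conclusion holds for these architectures. Thus, for a fixed stride sequence, a polynomial bound as in Theorem~\ref{thm:one} holds for all filter sizes if and only if $\bm s=\bm1$.
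\end{remark}

\end{document}
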